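# False discovery proportion control by the de-sparsified Lasso without a model for the response

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what must be assumed about the response in order to estimate and control the false discovery proportion (FDP) of variable selection by the de-sparsified Lasso under Gaussian design. For the procedure of Jeng and Chen, sparsity is essential. Its FDP moves from the nominal level to one, along an explicit curve, as the number of relevant predictors passes the order $n/(\ln p)^2$. We show that, once the estimator is standardized by its own residual norm and degrees of freedom, no model for the response is needed. The response may be nonlinear, discrete, heavy-tailed or dependent across observations, and it may involve any number of predictors. The FDP is consistently estimated at all thresholds that give a diverging number of discoveries, even when a sparse precision matrix is estimated from the same sample. The proof rests on a new finite-sample exponential inequality that requires no sparsity or eigenvalue condition.

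## 1. Introduction

Multiple testing in high-dimensional regression is usually studied in a sparse linear model
$$y=x^\top\beta+\varepsilon ,$$
with $n$ observations, $p$ predictors and $s_0$ non-zero coefficients. The null hypothesis $H_{0j}$ states that the $j$th predictor is irrelevant. The de-sparsified Lasso (DLasso) supplies an approximately normal statistic for each of these hypotheses [16, 28, 35].

Jeng and Chen [17] rank predictors by these statistics and cut the list where an estimate of the false discovery proportion (FDP) reaches a prescribed level. They prove that the estimate is consistent at each fixed threshold. Their assumptions include a linear model, Gaussian noise of known variance and $s_0=o\{n/(\ln p)^2\}$, and they leave denser models for future work. Javanmard and Javadi [14] treat data-driven thresholds when $s_0=o\{\sqrt n/(\ln p)^2\}$. Their refinement for Gaussian designs still requires a sparse linear model.

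Outside sparse models, much of the theory concerns one hypothesis at a time. Zhu and Bradic [37] and Shah and Bühlmann [23] test one coefficient under dense or misspecified models. Bellec and Zhang [2, 3] and Celentano, Montanari and Wei [7] study the DLasso with the degrees-of-freedom adjustment of [15]. They obtain normal approximations for single coordinates or for averages over coordinates in linear models. These results do not describe the joint far tails that determine the FDP.

The model-X methods of Candès et al. [6] allow an arbitrary response when the design distribution is known. Knockoffs control the false discovery rate (FDR), and [1, 11] study their robustness to an estimated design distribution. The distilled conditional randomization test (dCRT) [19] gives exact $p$-values, but their dependence is unspecified. Valid marginals alone do not justify the Benjamini–Hochberg rule [5], even for Gaussian statistics [10]. The analyses of that rule for dCRT-type statistics that we know of [18, 31] work in linear models.

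In this paper, we show that FDP control by the DLasso needs no model for the response.

1. The sparsity order in [17] is sharp for the procedure defined there, and we compute the limiting FDP beyond it (Theorem 1).
2. A self-normalized DLasso satisfies a finite-sample exponential inequality for every response, covariance matrix and penalty level (Theorem 2).
3. Its number of false discoveries follows the normal tail formula simultaneously at all thresholds (Theorem 4, the main result). This gives FDP control from one fit to the response and one in-sample estimate of the precision matrix. The theorem also covers the dCRT statistics.

Theorem 3 shows that ranking efficiency is retained in the linear model.

Section 2 presents the theory and the procedure. Section 3 gives two examples, and Section 4 discusses limitations. The proofs are in the appendix.

## 2. Theory and Method

### 2.1 Notations

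We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|M\|_{1,\infty}$ for the largest $1$-norm of a row of $M$. The matrix $X$ has columns $x_1,\ldots,x_p$. For $J\subseteq[p]=\{1,\ldots,p\}$, the matrices $X_J$ and $X_{-J}$ contain the columns inside and outside $J$.

Let $G(t)=\Pr\{|\mathcal N(0,1)|>t\}$, so that $G(t)=2\Phi(-t)$ for $t\ge0$. Limits are taken along an arbitrary sequence of models with $p\to\infty$. The constants $C$ and $c$ depend only on the eigenvalue bounds in A1) below.

### 2.2 The model and the self-normalized DLasso

The rows of $X\in\mathbb R^{n\times p}$ are i.i.d. $\mathcal N_p(0,\Sigma)$. Let $\Theta=\Sigma^{-1}$, let $\Theta_j^\top$ be its $j$th row, and let $s_{\max}$ be the largest number of non-zero off-diagonal entries in a row.

The response is any random vector $y\in\mathbb R^n$ whose conditional law given $X$ depends only on $X_{S_0}$. The irrelevant predictors are $I_0=[p]\setminus S_0$. Put $s_0=|S_0|$ and $p_0=|I_0|$.

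For a fixed $\tau>0$, take a measurable version of the square-root (scaled) Lasso [4, 25],
$$\hat\beta\in\arg\min_b\ \{\|y-Xb\|+\tau\|b\|_1\}.$$
Let $\hat S$ be its support, and set
$$r=y-X\hat\beta,\qquad \rho=\|r\|,\qquad e=r/\rho,\qquad m=n-1-|\hat S|.$$
Let $\mathcal R$ be the event that the columns of $(X_{\hat S},y)$ are linearly independent. On $\mathcal R$ we have $\rho>0$, $m\geq 0$ and
$$X^\top e\in\tau\,\partial\|\hat\beta\|_1 .\tag{1}$$
Given an estimate $\hat\Theta$, the self-normalized DLasso statistics are
$$z_j=\frac{m\hat\beta_j+\hat\Theta_j^\top X^\top r}{\rho\,\hat\Theta_{jj}^{1/2}},\qquad 1\le j\le p,\tag{2}$$
with $z_j=0$ off $\mathcal R$. Apart from the use of $n-1$ in $m$, this is the degrees-of-freedom standardization of [2, 7, 15]. We write $T_j$ for (2) with $\hat\Theta=\Theta$.

Let $R(t)$ and $V(t)$ count the indices with $|z_j|>t$ in $[p]$ and in $I_0$, respectively. As in [17], define for $\alpha\in(0,1)$
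$$FDP(t)=\frac{V(t)}{R(t)\vee1},\qquad \widehat{FDP}(t)=\frac{pG(t)}{R(t)\vee1},\qquad t_\alpha=\min\{t\ge0:\widehat{FDP}(t)\le\alpha\}.$$
Since $G$ is continuous and $R$ is nonincreasing and right-continuous,
$$\widehat{FDP}(t_\alpha)=\alpha.\tag{3}$$
Also, $t_\alpha\le\sqrt{2\ln p}$ for large $p$. We use the following assumptions.

**A1)** The eigenvalues of $\Sigma$ lie in a fixed interval $[C_{\min},C_{\max}]\subset(0,\infty)$, and $(\ln p)^7=O(n)$.

**A2)** The fit is not saturated: the event $\mathcal E=\mathcal R\cap\{m\ge n/2\}$ has probability $1-o(1/p)$.

**A3)** $s_{\max}=o\{\sqrt n/(\ln p)^{3/2}\}$, $\tau=O(\sqrt{\ln p})$ and $\|\hat\Theta-\Theta\|_{1,\infty}=o_{\Pr}(1/\ln p)$.

The nodewise Lasso, computed from $X$ with a suitable penalty of order $\sqrt{\ln p/n}$, satisfies
$$\|\hat\Theta-\Theta\|_{1,\infty}=O_{\Pr}\{(s_{\max}+1)\sqrt{\ln p/n}\}$$
under A1) when $s_{\max}=o(n/\ln p)$; see [28, Theorem 2.4 and its proof]. For this estimator, the last part of A3) therefore follows from the first.

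Assumption A2) is ensured by the choice of penalty.

**Lemma 1.** *Assume A1). There are constants $A$ and $C_1$, depending only on $C_{\max}$, such that if*
$$\tau\ge A\sqrt{\ln(3+p/n)},\tag{4}$$
*then $|\hat S|\le C_1n/\tau^2\le n/4$ with probability at least $1-\exp(-n)$, whatever the response. Hence A2) holds if, with probability $1-o(1/p)$, $y$ is not in the span of at most $n/4$ columns of $X$.*

The last condition only excludes exact sparse fits. It holds almost surely if $y$ has a density given $X$. It also holds if $y$ is non-zero and takes countably many values, or if $y=X\beta+\varepsilon$ with $\varepsilon\neq0$ independent of $X$.

### 2.3 The sparsity threshold of the original procedure

Jeng and Chen assume $y=X\beta+\varepsilon$ with independent noise $\varepsilon\sim\mathcal N_n(0,\sigma^2I)$. They use the Lasso $\tilde\beta$ minimizing $\|y-Xb\|^2/n+2\lambda\|b\|_1$ with $\lambda=8\sigma\sqrt{\ln p/n}$, and the nodewise Lasso $\hat\Theta$ with penalty $\tilde\kappa\sqrt{\ln p/n}$. Their statistics are
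$$z_j^\circ=\frac{\sqrt n\,\{\tilde\beta_j+\hat\Theta_j^\top X^\top(y-X\tilde\beta)/n\}}{\sigma\,(\hat\Theta X^\top X\hat\Theta^\top/n)_{jj}^{1/2}} .$$

**Theorem 1.** *Let $\Sigma=I$, $\tilde\kappa\ge3$ and $\min_{j\in S_0}|\beta_j|\ge2\lambda$. Suppose that $s_0\to\infty$, $s_0\ln p+(\ln p)^3=o(n)$, and*
$$\frac{\ln s_0}{\ln p}\to\vartheta\in[0,1),\qquad \frac{s_0(\ln p)^2}{n}\to\gamma\in[0,\infty].$$
*Then each null statistic $z_j^\circ$ is asymptotically standard normal, and all relevant predictors are ranked first with probability tending to one. The procedure based on $z^\circ$ satisfies*
$$FDP(t_\alpha)\to\min\big[1,\ \alpha\exp\{64(1-\vartheta)\gamma\}\big]\quad\text{in probability}.$$

Shrinkage inflates the null variance by about $64s_0\ln p/n$. This is negligible at a fixed threshold. At the threshold that the procedure uses, its effect is multiplied by a factor of order $\ln p$.

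Dividing by the residual norm removes the inflation. The remaining difficulty is that, under correlated designs or small penalties, the residual direction $e$ depends on the null columns themselves.

### 2.4 A finite-sample exponential inequality

For $N\subseteq[p]$ and a fixed $\beta\in\mathbb R^p$, call $(N,\beta)$ a *linear part* if the conditional law of $\xi=y-X\beta$ given $X$ depends only on $X_{-N}$. The pair $(I_0,0)$ is always a linear part. In a linear model with noise independent of $X$, so is $([p],\beta)$.

**Theorem 2.** *Let $n$, $p$, $\tau>0$ and the positive definite matrix $\Sigma$ be arbitrary, and let $(N,\beta)$ be a linear part. For a fixed $v$ supported on $N$ with $v^\top\Theta v=1$, put*
$$g=X\Theta v,\qquad d=v^\top(\hat\beta-\beta)/\rho .$$
*Let $e_0\in\mathbb R^n$ be any measurable function of $(\xi,X-gv^\top)$. Then, for every $a\in\mathbb R$,*
$${\rm E}\Big[1_{\mathcal R\cap\{1+ad>0\}}\,(1+ad)^m\exp\Big\{a\,g^\top(e-e_0)-\frac{a^2}{2}\|e-e_0\|^2\Big\}\Big]\le1.\tag{5}$$

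To read (5), take $(N,\beta)=(I_0,0)$, $e_0=0$ and $v$ along coordinate $j$. Then $T_j=g^\top e+md$, and the random variable in (5) is close to $\exp(aT_j-a^2/2)$ when $ma^2d^2$ is small. If $\Theta$ is known, this variable is an observable e-value. The e-BH procedure [29] then gives finite-sample FDR control from a single fit.

The proof changes variables by a data-dependent Gaussian shift, as in the theory of Ramer [21] and of Üstünel and Zakai [27]. The new points are that the shift along the Lasso residual is injective on the event in (5), and that its Jacobian is exactly $(1+ad)^m$. The inverse Gram matrix of the selected columns does not enter the Jacobian, so no restricted eigenvalue is needed. Inequality (5) is an exponential counterpart of the first- and second-order Stein formulas used by Bellec and Zhang [3].

### 2.5 Ranking efficiency

**Theorem 3.** *Assume A1), A3) and (4), with $A$ large enough in terms of $C_{\min}$ and $C_{\max}$. Let $y=X\beta+\varepsilon$, where $\beta$ has support $S_0$, the noise $\varepsilon\ne0$ is independent of $X$, and $\Pr(\|\varepsilon\|\le\bar\sigma\sqrt n)\to1$. There are constants $c,C>0$ with the following property. If $s_0\to\infty$, $s_0\tau^2\le cn$ and, for a fixed $a>0$,*
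$$\min_{j\in S_0}\frac{|\beta_j|}{\Theta_{jj}^{1/2}}\ge\Big(1+C\tau\sqrt{\frac{s_0}n}+\frac C{\tau^2}\Big)\frac{\bar\sigma}{\sqrt n}\big(\sqrt{2\ln p}+\sqrt{2\ln s_0}+a\big),$$
*then*
$$\Pr\Big(\min_{j\in S_0}|z_j|>t_\alpha\vee\max_{j\in I_0}|z_j|\Big)\to1 .$$

If $\tau\asymp\sqrt{\ln p}$ and $s_0=o(n/\ln p)$, the first factor tends to one. If $p=O(n)$, then $\tau$ may be constant and $s_0$ may be proportional to $n$. In that regime the Lasso path mixes relevant and irrelevant predictors at any signal strength [24, 32], and Jeng and Chen expected the DLasso to rank better. Theorem 3 confirms this for (2). See [20, 30] for related results on two-stage selection under independent designs.

### 2.6 Consistent estimation of FDP for an arbitrary response

**Theorem 4.** *Assume A1), A2) and one of the following:*

*(a) A3) holds, and $L_p\to\infty$ arbitrarily slowly;*

*(b) $\hat\Theta=\Theta$, which need not be sparse, and $L_p/(\ln p)^4\to\infty$.*

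*Then, for every $\epsilon>0$,*
$$\Pr\big\{|V(t)-p_0G(t)|\le\epsilon\,p_0G(t)+L_p\ \text{ for all }t\ge0\big\}\to1.\tag{6}$$
*The same conclusion holds for the dCRT statistics*
$$U_j=\Theta_j^\top X^\top e^{\{j\}}/\Theta_{jj}^{1/2},$$
*where $e^{\{j\}}$ is the unit residual of the square-root Lasso of $y$ on $X_{-j}$.*

The appendix defines $e^{\{j\}}$ when that residual vanishes. The theorem places no condition on $s_0$, on the moments of $y$, or on the form of its dependence on $X_{S_0}$. The bound on inverses of submatrices of $\Sigma$ used in [16, 17] is also absent.

### 2.7 Algorithm for the self-normalized procedure

**Algorithm 1.**

1. Fit the square-root Lasso, obtain $\hat\Theta$, and compute (2).
2. Order the predictors by decreasing $|z_j|$.
3. For the chosen $\alpha$, compute $t_\alpha$.
4. If $R(t_\alpha)\ge L_p$, select $\{j:|z_j|>t_\alpha\}$. Otherwise select nothing.

**Corollary 1.** *Under the conditions of Theorem 4,*
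$$\sup_{t\geq 0:\,R(t)\ge L_p}\Big|FDP(t)-\frac{p_0}p\,\widehat{FDP}(t)\Big|=o_{\Pr}(1),$$
*where an empty supremum is zero. Consequently, the FDP of Algorithm 1 is $\alpha p_0/p+o_{\Pr}(1)$ on the event that it selects any predictor, and its FDR is at most $\alpha+o(1)$.*

Some minimum list size is needed for a statement about the FDP of this rule. Even with independent normal statistics and $S_0=\emptyset$, we have $FDP(t_\alpha)=1$ with probability $\alpha$.

## 3. Numerical Analysis

The examples below evaluate the theorems and involve no simulation.

**Example 1: The transition in Theorem 1.** Take $\alpha=0.1$ and $\vartheta=1/2$. Let $\tau$ be a large multiple of $\sqrt{\ln p}$, and let $L_p\to\infty$ with $L_p\le s_0$. The signal strength $2\lambda$ meets the condition of Theorem 3. Theorem 1 and Corollary 1 give the following limiting FDPs.

| $\lim s_0(\ln p)^2/n$ | 0 | 0.01 | 0.02 | 0.04 | 0.06 | $\ge0.072$ |
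|---|---|---|---|---|---|---|
| Original statistics | 0.100 | 0.138 | 0.190 | 0.360 | 0.682 | 1 |
| Statistics (2) | 0.100 | 0.100 | 0.100 | 0.100 | 0.100 | 0.100 |

**Example 2: Responses outside the linear model.** Let $y=f(X_{S_0})+\varepsilon$, where $f$ is any measurable map into $\mathbb R^n$. Suppose that, given $X$, the noise has a density depending only on $X_{S_0}$. The noise may be Cauchy, heteroscedastic and serially dependent, and $s_0$ may exceed $n$. Under A1), A3) and (4), Lemma 1 and Corollary 1 show that Algorithm 1 has FDR at most $\alpha+o(1)$, uniformly over this class.

## 4. Discussion

Under Gaussian design, the validity of the self-normalized procedure is a property of the design. Assumptions on the response are needed only for power and to exclude an exact fit.

Several limitations remain. Gaussianity of the design is essential to the proof of Theorem 2. The penalty $\tau$ is deterministic, so cross-validation is not covered. When $\Theta$ is estimated, it must satisfy A3), whereas [17] allows a denser $\Theta$ when $\beta$ is very sparse. We do not claim that the powers of $\ln p$ in A1), A3) or Theorem 4(b) are optimal.

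## Appendix

Write $\ell=\ln p$ and $\kappa=C_{\max}/C_{\min}$. We use three standard facts.

- For an $n\times k$ standard Gaussian matrix, the largest singular value exceeds $\sqrt n+\sqrt k+u$ with probability at most $\exp(-u^2/2)$. If $k\le n$, the same bound holds for the smallest falling below $\sqrt n-\sqrt k-u$ [9].
- $G(t)\le\exp(-t^2/2)$ for $t\ge0$, and $kG(\sqrt{2\ln k})\to0$ as $k\to\infty$.
- The normal hazard rate is increasing and at most $t+1$ for $t\ge0$. Therefore, if $\eta\sqrt\ell\to0$,
$$G(t\pm\eta)=\{1+O(\eta\sqrt\ell)\}\,G(t)\quad\text{uniformly for }0\le t\le\sqrt{2\ell}.\tag{7}$$

We prove Theorem 2 first, because the extra lemmas use it.

### Proof of Theorem 2

Put $X'=X-gv^\top$. The Gaussian arrays $g\sim\mathcal N_n(0,I)$ and $X'$ are uncorrelated, hence independent. Since $X'_{-N}=X_{-N}$, the vector $g$ is independent of $(X',\xi)$.

Condition on $(X',\xi)$. Then $e_0$ is fixed, while $X=X'+gv^\top$, $y=\xi+X\beta$ and $h=\hat\beta-\beta$ are functions of $g$. Let $D$ be the set of $g$ for which $\mathcal R$ holds and $1+ad>0$. On $D$ define
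$$\Psi(g)=g-a\,e(g).$$

**Step 1: $\Psi$ is injective.** Suppose $\Psi(g_1)=\Psi(g_2)=g_*$, and put $X_*=X'+g_*v^\top$. Use a subscript $i=1,2$ for quantities evaluated at $g_i$. The design at $g_i$ is $X_*+ae_iv^\top$. The identity $\xi-Xh=\rho e$ and (1) give
$$\xi-X_*h_i=\rho_i'e_i,\qquad X_*^\top e_i+av\in\tau\,\partial\|\hat\beta_i\|_1,$$
where $\rho_i'=\rho_i(1+ad_i)>0$. By monotonicity of the subdifferential,
$$0\le(h_1-h_2)^\top X_*^\top(e_1-e_2)=-(\rho_1'+\rho_2')(1-e_1^\top e_2).$$
Thus $e_1=e_2$, and so $g_1=g_2$.

**Step 2: the Jacobian.** Partition $D$ into finitely many Borel sets according to the support $S$ and the sign vector $s$ of $\hat\beta$. Let $H=X_S^\top X_S$, and let $P$ project onto the orthogonal complement of the columns of $X_S$. On the piece indexed by $(S,s)$, condition (1) gives
$$\rho^2=\frac{\|Py\|^2}{1-\tau^2s^\top H^{-1}s},\qquad \hat\beta_S=H^{-1}(X_S^\top y-\rho\tau s),\qquad e=\frac{y-X_S\hat\beta_S}\rho .$$
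These formulas are smooth on the open set where $H$ is invertible, $Py\ne0$ and $\tau^2s^\top H^{-1}s<1$. That set contains the piece. Throughout it, the formulas satisfy
$$X_S^\top e=\tau s,\qquad\|e\|=1,\qquad\xi-Xh=\rho e,\qquad h_{-S}=-\beta_{-S}.$$
Differentiating in a direction $\dot g$ yields
$$X_S^\top\dot e=-(e^\top\dot g)\,v_S,\qquad e^\top\dot e=0,\qquad \rho\dot e+\dot\rho e=-(v^\top h)\dot g-X_S\dot h_S .$$

Let $Q$ project onto the orthogonal complement of the columns of $(X_S,e)$. Its rank is $m$. If $\dot g\perp e$, the first two equations give $Q\dot e=\dot e$, and the third then gives $\dot e=-d\,Q\dot g$. For every $\dot g$ we have $\dot e\perp e$.

The derivative of $\Psi$ is therefore block triangular with respect to $\mathbb Re\oplus e^\perp$, with diagonal blocks $1$ and $I+adQ$. Its determinant is $(1+ad)^m$.

**Step 3: change of variables.** Let $\phi_n$ be the standard normal density on $\mathbb R^n$. By Step 1, $\Psi$ is injective on each piece and the images of the pieces are disjoint. The area formula, applied to each piece, gives
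$$1\ge\int_{\Psi(D)}\phi_n(u+ae_0)\,{\rm d}u=\int_D\phi_n\{g-a(e-e_0)\}\,(1+ad)^m\,{\rm d}g .$$
The last integral is the conditional expectation of the variable in (5). Averaging over $(X',\xi)$ proves the theorem. ∎

### Proof of Lemma 1

Every minimizer has a dual vector $u$ with $\|u\|\le1$ and $|x_j^\top u|=\tau$ on $\hat S$. Hence $k\tau^2\le\|X_J\|^2$ for each $J\subseteq\hat S$ of size $k$.

Take $C_1=18C_{\max}$ and $k=\lceil C_1n/\tau^2\rceil$. We may assume $k\le p$. By a union bound, with probability at least $1-\exp(-n)$,
$$\max_{|J|=k}\|X_J\|^2\le3C_{\max}\{3n+k+2k\ln(3p/k)\}.$$
On this event, $|\hat S|\ge k$ would imply
$$\tau^2\le6C_{\max}\big[1+2\ln\{3p\tau^2/(C_1n)\}\big].$$
This contradicts (4) for large $A$. Finally, $C_1/\tau^2\le1/4$ for large $A$, which gives $m\ge n/2$ when $n\geq4$. Any $n/4$ or fewer columns of $X$ are almost surely linearly independent, so the last claim follows. ∎

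### Extra lemmas

Fix a linear part $(N,\beta)$ and put $h=\hat\beta-\beta$. For $j\in N$, define on $\mathcal R$
$$g_j=\frac{X\Theta_j}{\Theta_{jj}^{1/2}},\qquad d_j=\frac{h_j}{\rho\,\Theta_{jj}^{1/2}},\qquad \mu_j=\frac{m\beta_j}{\rho\,\Theta_{jj}^{1/2}},$$
where the definition of $g_j$ applies off $\mathcal R$ as well. Then $T_j-\mu_j=g_j^\top e+md_j$. For $\delta>0$, let
$$B_\delta=\{j\in N:\sqrt n\,|d_j|>\delta\}.$$

**Lemma 2.** *Assume A1). Each of the following holds on $\mathcal E$, apart from an event of probability $O(p^{-2})$.*

*(i) Let $\omega=\tau\{(s_{\max}+1)/C_{\min}\}^{1/2}+\sqrt\ell$. If $\omega^2\le n/10$, then $B_\delta=\emptyset$ for $\delta=20\omega/\sqrt n$.*

*(ii) Let $\delta$ be deterministic and $k=\lceil\exp(12)\kappa/\delta^2\rceil$. If $k\ln(2p)\le n/4$, then $|B_\delta|<k$.*

*Proof.* (i) We have $\|\Theta_j\|^2\le\Theta_{jj}/C_{\min}$. By (1),
$$|g_j^\top e|\le\tau\|\Theta_j\|_1/\Theta_{jj}^{1/2}\le\omega .$$
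Apply (5) along each coordinate $j\in N$ with $e_0=0$ and $a=\pm\omega$. By Markov's inequality, all these variables are at most $p^3$ with probability at least $1-2p^{-2}$. Choosing the sign of $a$ to match that of $d_j$ gives
$$m\ln(1+\omega|d_j|)\le3\ell+\omega^2/2+\omega^2\le5\omega^2 .$$
Since $m\ge n/2$, it follows that $\omega|d_j|\le\exp(10\omega^2/n)-1\le20\omega^2/n$.

(ii) Let $s$ range over vectors in $\{0,\pm1\}^p$ with exactly $k$ non-zero entries, all in $N$. There are at most $(2p)^k\le\exp(n/4)$ of them. Apply (5) with $v=s/(s^\top\Theta s)^{1/2}$, $e_0=0$ and $a=\sqrt n$.

With probability at least $1-2\exp(-n/4)$, every such variable is at most $\exp(n/2)$ and every $\|X\Theta v\|$ is at most $2\sqrt n$. Whenever $d\ge0$, we then have $m\ln(1+\sqrt n\,d)\le3n$, so $\sqrt n\,d\le\exp(6)$.

If $|B_\delta|\ge k$, choose $s$ to carry the signs of $h$ on $k$ elements of $B_\delta$. Since $\Theta_{jj}\ge1/C_{\max}$ and $s^\top\Theta s\le k/C_{\min}$, we get $\sqrt n\,d>\delta\sqrt{k/\kappa}\ge\exp(6)$. This is a contradiction. ∎

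We next compare the fit with fits that omit one or two columns. Omitting one column is the device of [7, 16, 19].

For $J\subseteq N$, let $b^J$ be a square-root Lasso fit of $y-X_J\beta_J$ on $X_{-J}$, with residual $r^J$. Let $u^J$ be the dual solution of smallest norm. Then
$$\|u^J\|\le1,\qquad (u^J)^\top r^J=\|r^J\|,\qquad X_{-J}^\top u^J\in\tau\,\partial\|b^J\|_1 .$$
Put $e^J=u^J/\|u^J\|$, or a fixed unit vector if $u^J=0$. When $r^J\ne0$, this is the unit residual.

The vector $e^J$ is a function of $(\xi,X_{-J})$, and $(g_j)_{j\in J}$ is independent of that pair. With $K_{ij}=\Theta_{ij}/(\Theta_{ii}\Theta_{jj})^{1/2}$, we therefore have, exactly,
$$(g_j^\top e^J)_{j\in J}\sim\mathcal N(0,K_{JJ}).\tag{8}$$

**Lemma 3.** *Assume A1), and let $\delta>0$ be deterministic. On $\mathcal R$, apart from an event of probability $O(p^{-2})$,*
$$|T_j-\mu_j-g_j^\top e^J|\le C\delta\sqrt\ell$$
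*for all $J\subseteq N\setminus B_\delta$ with $|J|\le2$ and all $j\in J$.*

*Proof.* Monotonicity of the subdifferential gives
$$(\hat\beta_{-J}-b^J)^\top X_{-J}^\top(e-u^J)\ge0 .$$
Since $X_{-J}(\hat\beta_{-J}-b^J)=r^J-r-X_Jh_J$, we obtain
$$\|X_Jh_J\|\,\|e-u^J\|\ge\rho(1-e^\top u^J)+(\|r^J\|-e^\top r^J)\ge\frac\rho2\|e-u^J\|^2 .$$
Hence $\|e-e^J\|\le2\|e-u^J\|\le4\|X_Jh_J\|/\rho$.

With probability at least $1-p\exp(-n/2)$, every column has norm at most $2\sqrt{nC_{\max}}$. For the sets $J$ in the statement, it follows that
$$\|e-e^J\|\le16\sqrt\kappa\,\delta .$$

Now apply (5) along coordinate $j$ with $e_0=e^J$ and $a=\pm\sqrt\ell/\delta$, for every $J\subseteq N$ with $|J|\le2$ and every $j\in J$. There are at most $2p^2$ such variables. All are at most $p^4$ with probability at least $1-2p^{-2}$.

If $J$ avoids $B_\delta$, then $|ad_j|\le\sqrt{\ell/n}\le1/2$ for large $n$. The bound $\ln(1+x)\ge x-x^2$ gives $m\ln(1+ad_j)\ge amd_j-\ell$. Taking logarithms, we find for both signs of $a$ that
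$$a\,(T_j-\mu_j-g_j^\top e^J)\le(5+128\kappa)\,\ell .$$
Dividing by $|a|$ proves the lemma. ∎

Under A1) and A3), the choice $\delta=20\omega/\sqrt n$ satisfies
$$\delta^2\ell^4=O\{(s_{\max}+1)\ell^5/n\}=o(\ell^{7/2}/\sqrt n)=o(1).\tag{9}$$
Moreover, (1) gives $|(\hat\Theta_j-\Theta_j)^\top X^\top e|\le\tau\|\hat\Theta-\Theta\|_{1,\infty}$. Thus, uniformly in $j$,
$$|z_j-T_j|\le o_{\Pr}(1/\ell)\,(|T_j|+\sqrt\ell).\tag{10}$$

### Proof of Theorem 1

Write $S=S_0$, $s={\rm sign}(\beta_S)$ and $H=X_S^\top X_S$. Inequalities in this proof hold with probability tending to one.

**Step 1: the statistics.** A union bound gives $\max_{i\ne j}|x_i^\top x_j|/n<3\sqrt{\ell/n}$. All nodewise coefficients therefore vanish, and $\hat\Theta={\rm diag}(n/\|x_j\|^2)$. Consequently,
$$\sigma z_j^\circ=\|x_j\|\tilde\beta_j+x_j^\top(y-X\tilde\beta)/\|x_j\| .$$

Following the primal–dual witness method [32], consider the candidate supported on $S$ with
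$$b_S=\beta_S+H^{-1}X_S^\top\varepsilon-n\lambda H^{-1}s .$$
We have $\|nH^{-1}-I\|=O_{\Pr}(\sqrt{s_0/n})$, and hence $\|H^{-1}X_S^\top\varepsilon\|_\infty\le\lambda/4$.

The component of $nH^{-1}s$ along $s$ is $\{1+o_{\Pr}(1)\}s$. Its orthogonal component has norm $O_{\Pr}(s_0/\sqrt n)$ and, by rotation invariance, a uniform direction in $s^\perp$. The largest entry of that component is thus $O_{\Pr}(\sqrt{s_0\ln s_0/n})=o_{\Pr}(1)$. It follows that $\|b_S-\beta_S\|_\infty<2\lambda$, so $b_S$ has signs $s$.

The residual of the candidate is the orthogonal sum
$$\tilde r=(I-X_SH^{-1}X_S^\top)\varepsilon+n\lambda X_SH^{-1}s .$$
For $q=\|\tilde r\|/(\sigma\sqrt n)$, this gives
$$q^2=1+\{64+o_{\Pr}(1)\}\,s_0\ell/n+O_{\Pr}(n^{-1/2}).$$
Thus $q\to1$ and $(q^2-1)\ell\to64\gamma$ in probability.

Given $(X_S,\varepsilon)$, the variables $\zeta_j=x_j^\top\tilde r/\|\tilde r\|$, $j\in I_0$, are i.i.d. standard normal. Hence $\max_{j\in I_0}|x_j^\top\tilde r|<n\lambda$, and the candidate is the unique Lasso solution. With $q_\pm=q(1\pm3\sqrt{\ell/n})$, we obtain
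$$|z_j^\circ|\ge7\sqrt\ell\quad(j\in S_0),\qquad q_-|\zeta_j|\le|z_j^\circ|\le q_+|\zeta_j|\quad(j\in I_0).$$
For $j\in I_0$, the statistic $z_j^\circ$ has the sign of $\zeta_j$. This proves the claims on normality and ranking. Since $\ell^3=o(n)$, we also have $(q_\pm^2-1)\ell\to64\gamma$.

**Step 2: the threshold.** For $x\ge\alpha$, define $t(x)$ by $pG\{t(x)\}=xs_0$. For fixed $x$ we have $t(x)^2\sim2(1-\vartheta)\ell$. Mills' ratio gives
$$G\{t(x)/q_\pm\}/G\{t(x)\}\to M:=\exp\{64(1-\vartheta)\gamma\}.$$

The empirical distribution function $F_k$ of $k$ independent uniform variables satisfies $\sup_{u\ge u_k}|F_k(u)/u-1|\to0$ in probability whenever $ku_k\to\infty$ [33]. Since $s_0\to\infty$ and $p_0/p\to1$, it follows that
$$V\{t(x)\}/s_0\to Mx.\tag{11}$$
If $M<\infty$, monotonicity makes (11) locally uniform in $x$. In addition, $G(t/q')/G(t)$ is nondecreasing in $t$ for $q'\ge1$, because the hazard rate is increasing. Taking $q'=q_+\vee1$, the same ratio law gives
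$$V(t)\le\{M+o_{\Pr}(1)\}\,pG(t)\quad\text{uniformly for }0\le t\le t(\alpha).\tag{12}$$

Put $x_\alpha=pG(t_\alpha)/s_0$. All relevant predictors are selected, so (3) gives
$$x_\alpha=\alpha\{1+V(t_\alpha)/s_0\},\qquad FDP(t_\alpha)=1-\alpha/x_\alpha .$$

If $\alpha M\ge1$, then (11) gives $\widehat{FDP}\{t(x)\}\to x/(1+Mx)<\alpha$ for every fixed $x$. Thus $x_\alpha\to\infty$ and the FDP tends to one.

If $\alpha M<1$, then (12) shows that $x_\alpha$ is bounded in probability. By (11), $x_\alpha\to\alpha/(1-\alpha M)$, and the FDP tends to $\alpha M$. ∎

### Proof of Theorem 3

Use the linear part $([p],\beta)$. Assumption A2) holds by Lemma 1.

**Step 1: bounding $\rho$.** Let $\Gamma\in\mathbb R^{n\times p}$, $\zeta\in\mathbb R^n$ and $\zeta'\in\mathbb R^p$ have independent standard normal entries, and let $\psi$ be continuous. Gordon's inequality [12, 26] states that
$$\Pr\Big[\min_{\|u\|=1}\{\|\Gamma u\|+\psi(u)\}<x\Big]\le2\Pr\Big[\min_{\|u\|=1}\{\|\zeta\|+u^\top\zeta'+\psi(u)\}\le x\Big].$$
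Take $\psi(u)=\tau\|\Sigma^{-1/2}u\|_1$. The minimum on the right is at least $\|\zeta\|-C_{\min}^{-1/2}Y$, where
$$Y=\big\|(|\Sigma^{1/2}\zeta'|-\tau)_+\big\|$$
and the operations inside the norm are entrywise. By (4), for large $A$,
$${\rm E}Y^2\le pC_{\max}\exp\{-\tau^2/(2C_{\max})\}\le C_{\min}n/64 .$$
The variable $Y$ is a $C_{\max}^{1/2}$-Lipschitz function of $\zeta'$. Gaussian concentration now shows that, with probability tending to one,
$$\|Xb\|+\tau\|b\|_1\ge c_1\sqrt n\,\|b\|\quad\text{for all }b,\qquad c_1=C_{\min}^{1/2}/2 .$$

Comparing the objective at $\hat\beta$ and at $\beta$ gives
$$\rho+\tau\|h\|_1\le\|\varepsilon\|+2\tau\sqrt{s_0}\,\|h\| .$$
Since $\|Xh\|\le\rho+\|\varepsilon\|$, we get $c_1\sqrt n\|h\|\le2\|\varepsilon\|+2\tau\sqrt{s_0}\|h\|$. With $c=c_1^2/16$, this yields $\|h\|\le4\|\varepsilon\|/(c_1\sqrt n)$. Hence
$$\rho\le\|\varepsilon\|\big(1+8c_1^{-1}\tau\sqrt{s_0/n}\big).$$

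**Step 2: separation.** Lemma 1 gives $n/m\le1+C/\tau^2$. Together with Step 1 and the signal condition, this implies
$$\min_{j\in S_0}|\mu_j|\ge\sqrt{2\ell}+\sqrt{2\ln s_0}+a$$
with probability tending to one.

Lemmas 2(i) and 3 and (9) give $\max_j|T_j-\mu_j-g_j^\top e^{\{j\}}|=o_{\Pr}(1)$. By (8) and a union bound, with probability tending to one, $|g_j^\top e^{\{j\}}|$ is at most $\sqrt{2\ln s_0}$ on $S_0$ and at most $\sqrt{2\ell}$ on $I_0$.

By (10), the level $\sqrt{2\ell}+a/2$ then separates the values $|z_j|$ on $S_0$ from those on $I_0$. This level exceeds $t_\alpha$ for large $p$. ∎

### Proof of Theorem 4

Use the linear part $(I_0,0)$, so that $\mu_j=0$ and $U_j=g_j^\top e^{\{j\}}$. We may assume $\epsilon<1$ and $1\le L_p\le\ell^5$.

In case (a), take $\delta=20\omega/\sqrt n$ and $k=0$. In case (b), take $\delta=(\ell L_p^{1/4})^{-1}$ and $k$ as in Lemma 2(ii), so that $k\ln(2p)=O(\ell^{11/2})=o(n)$. In both cases,
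$$\delta\ell^2\to0,\qquad (k+1)/L_p\to0.\tag{13}$$
By A2) and Lemmas 2 and 3, there is an event $\mathcal G\subseteq\mathcal E$ of probability $1-o(1/p)$ on which $|B_\delta|\le k$ and the bound of Lemma 3 holds. Denote that bound by $\eta=C\delta\sqrt\ell$. Put
$$\nu(t)=p_0G(t),\qquad W(t)=\#\{j\in I_0\setminus B_\delta:|T_j|>t\}.$$

**Step 1: two moments.** Let $\zeta\sim\mathcal N(0,K)$. The indicator of $\{|x|>t\}$ is an even function, so Mehler's expansion [22] has only even terms. It gives
$${\rm Cov}\big(1_{\{|\zeta_i|>t\}},1_{\{|\zeta_j|>t\}}\big)\le K_{ij}^2\,G(t).$$
Since $\|K\|\le\kappa$ and $K_{jj}=1$, we have $\sum_{i,j\in I_0}K_{ij}^2\le\kappa p_0$. Apply Lemma 3 and (8) to each set $J=\{i,j\}$, including $i=j$. Then
$${\rm E}\{W(t)^21_{\mathcal G}\}\le\sum_{i,j\in I_0}\Pr(|\zeta_i|>t-\eta,\ |\zeta_j|>t-\eta)\le\nu(t-\eta)^2+\kappa\,\nu(t-\eta).$$

On $\mathcal G$ we also have $W(t)\ge\#\{j\in I_0:|U_j|>t+\eta\}-k$. Hence
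$${\rm E}\{W(t)1_{\mathcal G}\}\ge\nu(t+\eta)-k-p\Pr(\mathcal G^c).$$
Combining these bounds with (7) gives, for $0\le t\le\sqrt{2\ell}$ and large $p$,
$${\rm E}\big[\{W(t)-\nu(t)\}^21_{\mathcal G}\big]\le C\delta\ell\,\nu(t)^2+C(k+1)\,\nu(t).\tag{14}$$

**Step 2: all thresholds.** We use a grid argument, as in [13, 14]. If $p_0<L_p$, then (6) is trivial. Otherwise define $t_i\ge0$ by $\nu(t_i)=p_0(1+\epsilon)^{-i}$ for $0\le i\le i_*$, where $i_*$ is the last index with $\nu(t_i)\ge L_p$. There are $O(\ell/\epsilon)$ grid points, all at most $\sqrt{2\ell}$.

By (14) and Chebyshev's inequality,
$$\Pr\Big[\mathcal G\cap\Big\{\max_{i\le i_*}\Big|\frac{W(t_i)}{\nu(t_i)}-1\Big|>\epsilon\Big\}\Big]\le\frac C{\epsilon^3}\Big(\delta\ell^2+\frac{k+1}{L_p}\Big),$$
which tends to zero by (13).

Between grid points, use the monotonicity of $W$ and $\nu$. For $t>t_{i_*}$, both are at most $4L_p$. Thus, with probability tending to one,
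$$|W(t)-\nu(t)|\le3\epsilon\,\nu(t)+4L_p\quad\text{for all }t\ge0.\tag{15}$$

**Step 3: returning to $z$ and $U$.** In case (b), $z=T$. In case (a), (8) and Lemma 3 give $\max_{j\in I_0}|T_j|=O_{\Pr}(\sqrt\ell)$. Then (10) gives $\max_{j\in I_0}|z_j-T_j|=o_{\Pr}(\ell^{-1/2})$. In both cases, $|U_j-T_j|\le\eta$ on $I_0\setminus B_\delta$ when $\mathcal G$ holds.

For either family of statistics, there is therefore a deterministic $\eta'=o(\ell^{-1/2})$ such that, with probability tending to one,
$$W(t+\eta')\le V(t)\le W(t-\eta')+k\quad\text{for all }t\ge0 .$$
At negative arguments, $W\le p_0=\nu$. By (7), $\nu(t\pm\eta')=\{1+o(1)\}\nu(t)$ uniformly for $t\le\sqrt{2\ell}$. For larger $t$, both $\nu(t)$ and $\nu(t-\eta')$ are at most $2$.

Now (13) and (15) give $|V(t)-\nu(t)|\le4\epsilon\nu(t)+5L_p$ for all $t\ge0$, with probability tending to one. Rescaling $\epsilon$ and $L_p$ proves (6). ∎

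### Proof of Corollary 1

Fix $\epsilon\le1/2$ and apply Theorem 4 with $\epsilon L_p$ in place of $L_p$. On the resulting event, every $t$ with $R(t)\ge L_p$ satisfies
$$|V(t)-\nu(t)|\le\epsilon\{\nu(t)+R(t)\}.$$
Since $V(t)\le R(t)$, this implies $\nu(t)\le3R(t)$. Hence
$$\Big|FDP(t)-\frac{p_0}p\widehat{FDP}(t)\Big|=\frac{|V(t)-\nu(t)|}{R(t)}\le4\epsilon .$$
The claim about the FDP of Algorithm 1 follows from (3). The FDR bound follows because the FDP lies in $[0,1]$. ∎
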